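\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{Exact Expressions and Ray Asymptotics for the Multi-Level\\
Non-Preemptive Markovian Priority Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analytic treatment of the two-level non-preemptive M/M/$c$ priority queue by Zuk and Kirszenblat is extended to any number $K$ of levels, for a common service rate and total traffic intensity below one. The joint queue-length probability mass function is written as a chain of contour integrals, whose quadrature has an explicit geometric error bound. It is also written as a finite sum of products of generalized Legendre polynomials, which can be evaluated in a number of arithmetic operations linear in $K$ and cubic in the total queue length. Its leading asymptotic term is found along every ray, including critical directions, and each queue that does not grow may be held fixed or summed out. The decay rate, the power-law factor and the constant are determined by a convex optimization problem for a polygon lying above a parabola. When all queues grow, the number of non-critical regimes is the $K$-th Pell number.
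\end{abstract}

\noindent\emph{MSC subject classification:} Primary 90B22; secondary 60K25, 60F10.

\section{Introduction}
This paper deals with the stationary joint queue-length probability mass function (PMF) of the non-preemptive M/M/$c$ priority queue with any number $K$ of priority levels and a common service rate. We evaluate this PMF exactly, and we find its leading behaviour when any selection of the queues grows in fixed proportions.

Models with more than two levels arise in hospital triage \cite{ZKmulti} and in spare-parts logistics \cite{SSAH}. For two levels, Cohen \cite{Cohen} found the probability generating function (PGF), and Miller \cite{Miller} gave a matrix-geometric algorithm. Zuk and Kirszenblat \cite{ZK}, following their earlier work \cite{ZKtwo} and the waiting-time analysis of Davis \cite{Davis}, expressed the two-level PMF as a pole term plus an integral along a cut. From this they obtained quadrature rules and finite sums of generalized Legendre polynomials $Q_m^\ell$. They also obtained asymptotics for the low-priority marginal, and for the joint PMF with the low-priority queue length fixed. They left open whether such a treatment extends to general $K$.

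For general $K$, the joint PGF was found in closed form in \cite{ZKmulti} and inverted there by a multi-dimensional fast Fourier transform. Sleptchenko et al.\ \cite{SSAH} gave an exact recursion for the single-server preemptive queue. Their model allows unequal service rates and includes the Markov chain studied here. The recursion reaches a state by working through the states below it, whose number can be exponential in $K$.

Exact tail asymptotics are known for low-priority waiting times \cite{AW97}, and for two-class queues along the coordinate axes \cite{LZ09,LZ11}. The study of interior directions for random walks in the quarter plane goes back to Malyshev \cite{Malyshev}. We are not aware of earlier exact asymptotics for the present model with $K\ge3$ when several queue lengths grow together.

We answer the question raised in \cite{ZK}. A representation by a single measure on the real axis already fails for $K=3$ (Proposition~\ref{nocut}). In suitable variables, however, the PGF couples only neighbouring levels. This gives an integral representation with a quadrature rule (Theorem~\ref{thm:int}), and a finite sum in the same functions $Q_m^\ell$ (Theorem~\ref{thm:sum}), for every $K$.

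The main result is Theorem~\ref{thm:asy}. It states that, along any ray $n\approx Nx$,
\[
P(n)\sim C\,N^{\gamma}\prod_{k:\,x_k>0}z_k^{-n_k},
\]
and it identifies $z$, $\gamma$ and $C$. The $z_k$ are the slopes of an optimal polygon above the parabola $y=2\sqrt s$, and $\gamma$ is read off from the points where the polygon touches the parabola. No direction and no stable choice of positive arrival rates is excluded. The constant is a finite-dimensional integral, which we evaluate in closed form away from critical cases.

Several of the tools are classical. Optimization over the domain of convergence is standard in multivariate coefficient asymptotics \cite{PW}. Exponential tilting was combined with a local limit theorem by Ney and Spitzer \cite{NS}. The quadrature bound is an aliasing argument, as in \cite{AW92,TW}.

Section~\ref{PGF} derives the PGF in the form that we need. Section~\ref{Joint} contains the integral representation, and Section~\ref{Exact} the finite sums. Section~\ref{Asym} presents the asymptotics and classifies the regimes. Section~\ref{Checks} compares the results with known cases. The limit theorem is proved in the appendix, which follows the conclusions.

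\section{Probability Generating Function}\label{PGF}
There are $c$ servers with exponential service rate $\mu$. There are $K\ge2$ independent Poisson streams with rates $\lambda_k>0$, and level $1$ has the highest priority. Throughout,
\[
r_k=\frac{\lambda_k}{c\mu},\qquad \sigma_k=r_1+\dots+r_k,\qquad \sigma_0=0,\qquad r=\sigma_K<1,
\]
and time is scaled so that $c\mu=1$. Let $\cL=(\cL_1,\dots,\cL_K)$ be the stationary queue lengths conditioned on all servers being busy, and let $P(n)=\Pr(\cL=n)$. The unconditional PMF is $P_{\rm NW}\delta_{n0}+(1-P_{\rm NW})P(n)$, where $P_{\rm NW}$ is the no-wait probability of the ordinary M/M/$c$ queue.

If the periods with an idle server are deleted, the queue lengths form a Markov chain with stationary law $P$. Component $k$ increases at rate $r_k$, and the first non-zero component decreases at rate $1$. The total is an M/M/1 queue, so $P(0)=1-r$.

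For $s\ge0$ and $y>0$ with $y\ge2\sqrt s$, define
\begin{equation}\label{B}
B(s,y)=\frac{2}{y+\sqrt{y^2-4s}}=\sum_{m\ge0}\frac1{m+1}\binom{2m}{m}\frac{s^m}{y^{2m+1}}.
\end{equation}
This is the smaller root of $y=1/B+sB$, and $sB^2\le1$. We associate level $k$ with the interval $[\sigma_{k-1},\sigma_k]$. For $0\le s\le r$, let $v(s)\in\mathbb R^K$ be the vector whose $k$-th component is the length of $[\sigma_{k-1},\sigma_k]\cap[s,r]$. Given $z\in\mathbb R^K$, set
\begin{equation}\label{poly}
y(s)=1+r-v(s)\cdot z,\qquad B(s)=B(s,y(s)),\qquad \zeta(s)=sB(s).
\end{equation}
The graph of $y$ is a polygon that has slope $z_k$ on level $k$ and ends at $(r,1+r)$. We always have $B(r)=1$. For the rest of this section take $z\in(0,1)^K$, so that $y(s)\ge1+s$ and $B(s)\le1$.

Let $G=\E[z^{\cL}]$, $G_k=\E[z^{\cL};\,\cL_1=\dots=\cL_k=0]$ and $H_k(w)=\E[w^{\cL_1+\dots+\cL_k}\prod_{j>k}z_j^{\cL_j}]$. For $0\le k\le K$ and $0<w\le1$, stationarity gives
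\[
\Big[\sigma_kw+\frac1w-y(\sigma_k)\Big]H_k(w)-\Big(\frac1w-1\Big)G_k+\sum_{j>k}\Big(\frac1{z_j}-1\Big)(G_{j-1}-G_j)=0.
\]
The choice $w=B(\sigma_k)$ removes the first term. Subtracting the resulting equations for $k-1$ and $k$, we find
\[
\big[1-z_k/B(\sigma_{k-1})\big]G_{k-1}=\big[1-z_k/B(\sigma_k)\big]G_k.
\]
The product $[1-z_k/B(s)][1-z_k\zeta(s)]=1-z_ky(s)+sz_k^2$ is constant in $s$ on level $k$. It vanishes only for the single value $z_k=B(\sigma_k)$, which is covered by continuity. Since $G_0=G$ and $G_K=1-r$, it follows that
\begin{equation}\label{G1}
G(z)=(1-r)\prod_{k=1}^K\frac{1-z_k\zeta(\sigma_{k-1})}{1-z_k\zeta(\sigma_k)}.
\end{equation}
This is equivalent to the product formula of \cite{ZKmulti}.

We shall also need a form whose expansion has no cancellations. For $s<s'$ in level $k$,
\begin{equation}\label{key}
\frac{1-z_k\zeta(s)}{1-z_k\zeta(s')}=\frac{B(s)}{B(s')}\cdot\frac{1-sB(s)B(s')}{1-s'B(s)B(s')}.
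\end{equation}
Indeed, after the denominators are cleared, the relation $y=1/B+sB$ reduces the difference of the two sides to $B(s)B(s')[z_k(s'-s)-y(s')+y(s)]=0$.

Take any nodes $0=s_0<\dots<s_M=r$ that include all the $\sigma_k$, and call $[s_{i-1},s_i]$ the $i$-th \emph{segment}. Put
\begin{equation}\label{qE}
q_i=s_iB(s_{i-1})B(s_i),\qquad \kappa_i=1-\frac{s_{i-1}}{s_i},\qquad E_i=1+\frac{\kappa_iq_i}{1-q_i}.
\end{equation}
Splitting each factor of \eqref{G1} over the segments of its level and applying \eqref{key}, we obtain
\begin{equation}\label{G2}
G(z)=(1-r)B(0)\prod_{i=1}^ME_i.
\end{equation}

\section{Joint Distribution}\label{Joint}
Let $b_k(u)=B(\sigma_k,1+r-u)$ and $Z_k(u)=\sigma_kb_k(u)$. By \eqref{B}, these functions have non-negative Taylor coefficients and are analytic for $|u|<1+r-2\sqrt{\sigma_k}$. The first $k$ factors of \eqref{G1} depend on $z_{k+1},\dots,z_K$ only through $u=\sum_{j>k}r_jz_j$. We can therefore extract coefficients one level at a time:
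\begin{equation}\label{rec}
f_1(u)=Z_1(u)^{n_1},\qquad
f_k(u)=[z^{n_k}]\,f_{k-1}(u+r_kz)\,\frac{1-zZ_{k-1}(u+r_kz)}{1-zZ_k(u)}.
\end{equation}
The result is $P(n)=(1-r)f_K(0)$.

The pole/cut formula of \cite{ZK} expresses $P(n_1,\cdot)$ as the sequence of inverse moments of a finite signed measure. This property is lost when a third level is added.

\begin{proposition}\label{nocut}
Let $K=3$, $n_1\ge1$ and $n_2\ge2$. No finite signed measure $\varpi$ on $[1,\infty)$ satisfies $P(n_1,n_2,m)=\int x^{-m-1}\varpi(dx)$ for all $m\ge0$.
\end{proposition}
\begin{proof}
If such a measure existed, the continuation to the upper half-plane of
\[
\sum_mP(n_1,n_2,m)z^m=(1-r)f_2(r_3z)\,\frac{1-zZ_2(r_3z)}{1-rz}
\]
would equal $\int(x-z)^{-1}\varpi(dx)$, which is $O(1/\operatorname{Im}z)$. Let $r_3z=1+r-2\sqrt{\sigma_1}+i\epsilon$ with $\epsilon\downarrow0$. Then $Z_2$ has a finite non-real limit, so the fraction stays away from zero. The function $Z_1^{n_1}$ has a square-root branch point at the limit point. By \eqref{rec}, $f_2$ is a positive multiple of its $n_2$-th derivative plus less singular terms. Thus $|f_2|$ has exact order $\epsilon^{1/2-n_2}$, a contradiction.
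\end{proof}

We therefore use a separate contour for each level after the first. Define
\[
\cE_k(u,u')=1+\frac{r_kb_{k-1}(u)b_k(u')}{1-\sigma_kb_{k-1}(u)b_k(u')}.
\]
Call the radii $\rho_1>\dots>\rho_{K-1}>\rho_K=0$ \emph{admissible} if $\rho_k<1+r-2\sqrt{\sigma_k}$ for all $k$ and $\sigma_kb_{k-1}(\rho_{k-1})b_k(\rho_k)<1$ for $k\ge2$. These conditions are open in $\rho_1,\dots,\rho_{K-1}$. They hold for $\rho_k=r-\sigma_k$, since then $b_k(\rho_k)=1$.

For admissible radii, positivity of the Taylor coefficients makes $\cE_k$ analytic near the closed bidisc $|u|\le\rho_{k-1}$, $|u'|\le\rho_k$. Put $\psi_k=b_kf_k$. By \eqref{key}, \eqref{rec} and Cauchy's formula,
\[
\psi_k(u')=\oint_{|u|=\rho_{k-1}}\frac{du}{2\pi i}\,\frac{r_k^{n_k}\,\cE_k(u,u')}{(u-u')^{n_k+1}}\,\psi_{k-1}(u).
\]
Inductively, this formula shows that $\psi_k$ is analytic near $|u'|\le\rho_k$. Iterating it, with $u_K=0$, produces the integrand
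\begin{equation}\label{H}
H(u_1,\dots,u_{K-1})=(1-r)\,r_1^{n_1}b_1(u_1)^{n_1+1}\prod_{k=2}^K\frac{r_k^{n_k}\,u_{k-1}\,\cE_k(u_{k-1},u_k)}{(u_{k-1}-u_k)^{n_k+1}}.
\end{equation}
Let $P_L(n)$ be the average of $H$ over the grid $u_k=\rho_ke^{2\pi il_k/L}$, $0\le l_k<L$.

\begin{theorem}\label{thm:int}
For every $K\ge2$, every $n\in\mathbb N_0^K$ and all admissible radii,
\begin{equation}\label{chain}
P(n)=\int_{[0,2\pi]^{K-1}}H\big(\rho_1e^{i\theta_1},\dots,\rho_{K-1}e^{i\theta_{K-1}}\big)\prod_{k=1}^{K-1}\frac{d\theta_k}{2\pi}.
\end{equation}
Let $\rho^{k,\pm}$ be $\rho$ with its $k$-th entry multiplied by $e^{\pm\delta}$, where $\delta>0$ is small enough for all these vectors to be admissible. Then
\begin{equation}\label{err}
P(n)\le P_{2L}(n)\le P_L(n)\le P(n)+e^{-\delta L}\sum_{k=1}^{K-1}\big[H(\rho^{k,+})+H(\rho^{k,-})\big].
\end{equation}
The value $P_L(n)$ can be computed with $O(KL^2)$ evaluations of the factors in \eqref{H} and arithmetic operations.
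\end{theorem}
\begin{proof}
Formula \eqref{chain} was derived above. Expanding \eqref{H} in powers of the $u_k$ and of the ratios $u_k/u_{k-1}$ gives a Laurent series $\sum_jc_ju^j$ with all $c_j\ge0$. The same series converges for every admissible set of radii. We have $P(n)=c_0$, while $P_L(n)$ is the sum of $c_j\rho^j$ over $j\in L\mathbb Z^{K-1}$. Every non-zero $j$ in this sum has $|j_k|\ge L$ for some $k$, and \eqref{err} follows. Each factor of \eqref{H} involves at most two consecutive variables. The grid sum is therefore a sequence of matrix--vector products of order $L$.
\end{proof}

\section{Exact Expressions}\label{Exact}
\subsection{$Q$-Functions}
The functions used in \cite{ZK} are
\[
Q_m^\ell(\chi)=\sum_{i=0}^m\binom{m+\ell}{i+\ell}\binom{m+i}{m}\Big(\frac{\chi-1}2\Big)^i.
\]
They are the Jacobi polynomials $P_m^{(\ell,-\ell)}(\chi)$, and $\ell=0$ gives the Legendre polynomials. Their generating function is (see \cite{ZK}, or \cite[\S4.4]{Szego})
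\begin{equation}\label{Qgf}
\sum_{m\ge0}w^mQ_m^\ell(\chi)=\frac1{\sqrt{1-2\chi w+w^2}}\bigg(\frac{\chi-w-\sqrt{1-2\chi w+w^2}}{\chi-1}\bigg)^{\ell}.
\end{equation}
Put $\Delta_k=\sqrt{(1+r)^2-4\sigma_k}$ and $\chi_k=(1+r)/\Delta_k$, so that $Z_k(0)=(1+r-\Delta_k)/2$. Let $A_k(\ell,m)=[u^m]Z_k(u)^\ell$, which is zero for $m<0$. The derivative of $Z_k^\ell$ is $\ell Z_k^\ell/\sqrt{(1+r-u)^2-4\sigma_k}$. Using \eqref{Qgf} with $w=u/\Delta_k$, we obtain
\begin{equation}\label{A}
A_k(\ell,0)=Z_k(0)^\ell,\qquad A_k(\ell,m)=\frac{\ell\,Z_k(0)^\ell}{m\,\Delta_k^m}\,Q_{m-1}^\ell(\chi_k)\quad(m\ge1).
\end{equation}

\subsection{Transfer Matrices}
The binomial theorem and the geometric series give
\begin{equation}\label{R}
R_k(\ell;p,p')\equiv[u^pz^\ell]\,\frac{(u+r_kz)^{p'}}{1-zZ_k(u)}=\sum_{i=0}^{\min(\ell,p')}\binom{p'}{i}r_k^i\,A_k(\ell-i,\,p-p'+i).
\end{equation}
This vanishes if $\ell<0$ or $p'>p+\ell$. Now expand $f_{k-1}$ and $Z_{k-1}$ in \eqref{rec} in powers of $u+r_kz$. We find $[u^p]f_k=\sum_{p'}T_k(p,p')\,[u^{p'}]f_{k-1}$, where
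\begin{equation}\label{T}
T_k(p,p')=R_k(n_k;p,p')-\sum_{m=0}^{n_k+p-p'-1}A_{k-1}(1,m)\,R_k(n_k-1;p,p'+m).
\end{equation}
Since $T_k(p,p')=0$ for $p'>p+n_k$, the coefficients of $f_k$ are needed only up to order $\bar n_k=n_{k+1}+\dots+n_K$. Write $|n|=\sum_kn_k$. For each level, the required tables \eqref{A}, \eqref{R} and \eqref{T} have $O((1+|n|)^2)$ entries, and each entry is a sum of $O(1+|n|)$ terms. We have proved the following.

\begin{theorem}\label{thm:sum}
For every $K\ge2$ and every $n\in\mathbb N_0^K$, with $p_K=0$,
\[
P(n)=(1-r)\sum_{p_1=0}^{\bar n_1}\cdots\sum_{p_{K-1}=0}^{\bar n_{K-1}}A_1(n_1,p_1)\prod_{k=2}^KT_k(p_k,p_{k-1}).
\]
Evaluated as a matrix product, this takes $K$ square roots and $O(K(1+|n|)^3)$ arithmetic operations.
\end{theorem}

\section{Asymptotic Limits}\label{Asym}
\subsection{Poisson Representation}
For $j\ge1$ and $y$ as in \eqref{B}, we have the classical first-passage transform \cite[\S XIV.6]{Feller}
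\begin{equation}\label{bessel}
B(s,y)^j=\int_0^\infty e^{-yt}h_j(s;t)\,dt,\qquad h_j(s;t)=\frac jt\,s^{-j/2}I_j(2\sqrt s\,t).
\end{equation}
Here $I_j$ is the modified Bessel function, and $h_j(0;t)=t^{j-1}/(j-1)!$.

Call $z\in[0,\infty)^K$ \emph{feasible} if $y(s)\ge2\sqrt s$ on $[0,r]$. This forces $y(0)>0$, because the parabola has infinite slope at the origin. Fix a feasible $z$ and nodes $s_i$ as in Section~\ref{PGF}. Define the weights
\[
w_i(0)=1,\qquad w_i(j)=\kappa_iq_i^{\,j}\quad(j\ge1).
\]
For $j\in\mathbb N_0^M$, put $j_0=1$ and $j_{M+1}=0$. Under $\E_j$, let $t_0,\dots,t_M$ be independent. With $J=j_i+j_{i+1}$, the variable $t_i$ has density $e^{-y(s_i)t}h_J(s_i;t)/B(s_i)^J$ if $J\ge1$, and $t_i=0$ if $J=0$. Thus $t_i$ is a sum of $J$ independent, identically distributed terms. Set $\Lambda=\sum_it_iv(s_i)$.

Let $z'\in(0,1)^K$ have polygon $y'$. By \eqref{poly} and \eqref{bessel},
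\[
\E_j\,e^{\Lambda\cdot(z'-z)}=\prod_{i=0}^M\bigg[\frac{B(s_i,y'(s_i))}{B(s_i)}\bigg]^{j_i+j_{i+1}}.
\]
Multiplying by $(1-r)B(0)\prod_iw_i(j_i)$ and summing over $j$ gives $G(z')$, by \eqref{G2}. All terms are non-negative, so we may compare coefficients of $z'$ to obtain
\begin{equation}\label{mix}
P(n)=(1-r)B(0)\sum_{j\in\mathbb N_0^M}\prod_{i=1}^Mw_i(j_i)\;\E_j\prod_{k=1}^K\frac{\Lambda_k^{n_k}}{n_k!}e^{-z_k\Lambda_k}.
\end{equation}
For $z=(1,\dots,1)$, this exhibits $\cL$ as a mixture of vectors with independent Poisson components. For a single component, such a mixture is familiar from the distributional form of Little's law \cite{KS}. We shall instead choose $z$ to suit the direction of $n$.

\subsection{The Optimal Polygon}
Divide the levels into a non-empty set $\cS$ of growing levels, a set $\cF$ of fixed levels, and the rest, which are summed out. From now on, $P(n)$ is the joint PMF of the levels in $\cS\cup\cF$. Fix $x_k>0$ for $k\in\cS$, and put $k_0=\min\cS$.

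Set $z_k=0$ on $\cF$ and $z_k=1$ on the summed-out levels. Choose the remaining slopes to
\begin{equation}\label{opt}
\text{maximize}\quad\sum_{k\in\cS}x_k\log z_k\quad\text{subject to}\quad y(s)\ge2\sqrt s\quad(0\le s\le r).
\end{equation}
The feasible set is compact and convex, and the constraints hold strictly when $z_k=1$ on $\cS$. There is therefore a unique maximizer, which we denote by $z$.

Let $\cA\subset(0,r)$ be the set of \emph{contacts}, that is, points $a$ with $y(a)=2\sqrt a$. On each closed level interval, $y(s)-2\sqrt s$ is non-negative and strictly convex. Each such interval therefore contains at most one contact.

Take the nodes $s_i$ to be the $\sigma_k$ together with the contacts. No segment then has contacts at both ends. Call a segment \emph{tangent} if it is tangent to the parabola at one of its ends, and let $\cN$ be the set of non-tangent segments. Let $d_a\in\{0,1,2\}$ be the number of tangent segments adjoining $a$. Let $k_-(a)$ and $k_+(a)$ be the levels immediately to the left and right of $a$. If $a$ is interior to a level, these coincide and $d_a=2$.

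\begin{lemma}\label{geom}
\begin{enumerate}
\item[(i)] All contacts and all tangent segments lie in $[\sigma_{k_0-1},r]$. The vectors $v(a)$, $a\in\cA$, restricted to the coordinates in $\cS$, are linearly independent.
\item[(ii)] There are unique $m_a\ge0$ such that $\bar\Lambda=\sum_am_av(a)$ satisfies $z_k\bar\Lambda_k=x_k$ for $k\in\cS$. Moreover, $\bar\Lambda_k>0$ for all $k\ge k_0$. Conversely, any feasible point of \eqref{opt} whose contacts admit such multipliers is the maximizer.
\item[(iii)] We have $q_i=1$ on tangent segments, and $q_i<1$ for $i\in\cN$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At a contact, $z_{k_+(a)}\ge a^{-1/2}>1$, so $k_+(a)\in\cS$. A tangent segment also has slope greater than one, so its level is in $\cS$. The first non-zero coordinate of $v(a)$ has index $k_+(a)$, and these indices are distinct.

(ii) Suppose there are no such multipliers. By Farkas' lemma, some $h\in\mathbb R^{\cS}$ has $\sum x_kh_k/z_k>0$ and $v(a)\cdot h\le0$ for all $a$. Decreasing every $h_k$ slightly makes the latter inequalities strict. Then $v(s)\cdot h<0$ near the contacts, while $y(s)-2\sqrt s$ is bounded away from zero elsewhere. A small step in the direction $h$ is thus feasible and increases the objective, which is impossible.

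Uniqueness follows from (i). Since $\bar\Lambda_{k_0}>0$, some contact $a<\sigma_{k_0}$ has $m_a>0$, and so $\bar\Lambda_k>0$ for $k\ge k_0$. For the converse, concavity shows that the objective at a feasible $z'$ exceeds that at $z$ by at most $\sum_am_av(a)\cdot(z'-z)\le0$.

(iii) Consider any line lying on or above the parabola over $[s,s']$, and put $q=s'B(s)B(s')$. Suppose $q=1$, and let $w=1/B(s)=s'B(s')$. The heights of the line at the two ends are then $w+s/w$ and $w+s'/w$, and $s\le w^2\le s'$. So the line is tangent at $w^2\in[s,s']$. Conversely, for such a tangent line, $B(s)=1/w$ and $B(s')=w/s'$, so $q=1$.

Now translate a non-tangent segment upwards. Its value of $q$ varies continuously, never equals $1$, and tends to $0$. It was therefore less than $1$ at the start.
\end{proof}

\subsection{The Limit Theorem}
To each contact we attach an exponent $\varepsilon_a$:
\begin{equation}\label{eps}
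\begin{array}{c|ccc}
\varepsilon_a & d_a=2 & d_a=1 & d_a=0\\ \hline
m_a>0 & 1/2 & 0 & -1\\
m_a=0 & 1/2 & 1/4 & 0
\end{array}
\end{equation}
We also attach a measure $\nu_a$ in the variables $\tau\in\mathbb R$ and $\xi=(\xi^-,\xi^+)$. The component $\xi^\pm$ ranges over $[0,\infty)$ if the segment on that side of $a$ is tangent, and is zero otherwise. Write $|\xi|=\xi^-+\xi^+$, and let $d\xi$ be Lebesgue measure in the $d_a$ free components. Let $g_a$ be the centred normal density with variance $2\sqrt a\,m_a$. Define
\begin{equation}\label{nu}
\nu_a=\begin{cases}
m_a^{-1}\,|\xi|\,g_a(|\xi|)\,d\xi\,d\tau, & m_a>0,\ d_a\ge1,\\[2pt]
m_a^{-1}\,g_a(0)\,d\tau, & m_a>0,\ d_a=0,\\[2pt]
\dfrac{a^{d_a/4}\,\tau^{d_a/2-1}}{\Gamma(d_a/2)}\,\mathbf 1_{\tau>0}\,d\tau\,\delta_0(d\xi), & m_a=0,\ d_a\ge1,\\[8pt]
\delta_0(d\tau), & m_a=0,\ d_a=0.
\end{cases}
\end{equation}
For $\omega\in\mathbb R^{\cS}$, and with $e_k$ the coordinate vectors, put
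\begin{align}
\cG(\eta)&=\prod_{k\in\cS}\frac1{\sqrt{2\pi x_k}}\exp\bigg(-\frac{(z_k\eta_k-\omega_k)^2}{2x_k}\bigg),\notag\\
\cJ&=\int\cG\bigg(\sum_{a\in\cA}\Big[\tau_av(a)+\sqrt a\,\big(\xi_a^-e_{k_-(a)}-\xi_a^+e_{k_+(a)}\big)\Big]\bigg)\prod_{a\in\cA}d\nu_a.\label{J}
\end{align}
Finally, let $\cC=\{a\in\cA:d_a=0,\ m_a>0\}$ be the set of \emph{corners}, and define
\begin{equation}\label{W}
W=\bigg[\prod_{k\in\cF,\,k<k_0}z_k^{n_k}\bigg]\;B(0)\prod_{i\in\cN}E_i\;\prod_{a\in\cC}\;\sum_{i\text{ adjoining }a}\frac{\kappa_iq_i}{(1-q_i)^2E_i}.
\end{equation}
The bracket extracts a Taylor coefficient at zero in the indicated slopes, with the nodes and all other slopes held fixed. It is omitted when no fixed level precedes $k_0$.

\begin{theorem}\label{thm:asy}
Assume $r_k>0$ for all $k$, and $r<1$. Let $N\to\infty$ with
\[
n_k=Nx_k+\omega_k\sqrt N+o(\sqrt N)\quad(k\in\cS),\qquad n_k\ \text{constant}\quad(k\in\cF).
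\]
Then
\begin{equation}\label{main}
P(n)\sim C\,N^{\gamma}\prod_{k\in\cS}z_k^{-n_k},\qquad
\gamma=-\frac{|\cS|}2+\sum_{a\in\cA}\varepsilon_a+\sum_{k\in\cF,\,k>k_0}n_k,
\end{equation}
where $z$ solves \eqref{opt} and
\begin{equation}\label{C}
C=(1-r)\,W\,\cJ\prod_{i\notin\cN}\kappa_i\prod_{k\in\cF,\,k>k_0}\frac{\bar\Lambda_k^{n_k}}{n_k!}\;\in(0,\infty).
\end{equation}
\end{theorem}
The proof is given in Appendix~\ref{App}.

Call the configuration \emph{regular} if every $m_a$ is positive and every contact is either interior to a level or a corner. Otherwise call it \emph{critical}. In the regular case the integral \eqref{J} is Gaussian.

To see this, note that at an interior contact only $\xi^--\xi^+$ enters the integrand. Its density at the value $h$ is
\[
\frac1{2m_a}\int_{|h|}^\infty t\,g_a(t)\,dt=\sqrt a\,g_a(h).
\]
Integration over $\xi$ therefore gives a factor $\sqrt a$ and adds $2a^{3/2}m_a$ to the variance of one coordinate. Let $\Sigma$ be the diagonal matrix on $\cS$ with entries $x_k/z_k^2$, increased by $2a^{3/2}m_a$ when level $k$ has an interior contact $a$. Let $V$ be the matrix whose columns are the $v(a)$ restricted to $\cS$. For a regular configuration and $\omega=0$, integration over $\tau$ gives
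\begin{equation}\label{Jreg}
\cJ=\frac{\prod_{k\in\cS}z_k^{-1}\;\prod_{a\in\cA\setminus\cC}\sqrt a\;\prod_{a\in\cC}(4\pi\sqrt a\,m_a^3)^{-1/2}}
{\sqrt{(2\pi)^{|\cS|-|\cA|}\,\det\Sigma\;\det(V^{\mathsf T}\Sigma^{-1}V)}}.
\end{equation}

\subsection{Classification of Regimes}
Suppose that all $K$ levels grow. We encode a regular configuration by a word, read in order of decreasing priority. The letter $\mathsf T$ denotes a level with an interior contact. The letter $\mathsf O$ denotes a level with no contact. The letter $\mathsf V$ denotes two consecutive levels meeting at a corner.

\begin{proposition}\label{phases}
Let $\cS=\{1,\dots,K\}$. The word of a regular configuration begins with $\mathsf T$, and
\[
\gamma=-\tfrac12\,\#\mathsf O-2\,\#\mathsf V.
\]
Every word that begins with $\mathsf T$ and covers $K$ levels occurs on a non-empty open set of parameters $(r_1,\dots,r_K,x)$. The number of these words is the $K$-th Pell number, namely $2,5,12,29,\dots$ for $K=2,3,4,5,\dots$.
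\end{proposition}
\begin{proof}
Since $\bar\Lambda_1>0$, there is a contact in $(0,\sigma_1)$. The exponent follows from \eqref{eps} and $K=\#\mathsf T+\#\mathsf O+2\,\#\mathsf V$. Removing the last letter shows that the number of words satisfies $p_K=2p_{K-1}+p_{K-2}$, with $p_1=1$ and $p_2=2$.

To realize a given word, start at the point $(0,1)$ and draw a polygon to the right. Each of the following moves begins and ends strictly above the parabola.
\begin{itemize}
\item For $\mathsf T$, follow the line that is tangent to the parabola further to the right, and stop beyond the point of tangency.
\item For $\mathsf O$, draw a short edge of positive slope.
\item For $\mathsf V$, take a positive slope smaller than that of the tangent line, and stop on first meeting the parabola, at $a$ say. Then draw an edge of slope greater than $a^{-1/2}$.
\end{itemize}
Let $(s_*,y_*)$ be the end point, and put $\theta=B(s_*,y_*)$. The map $(s,y)\mapsto(\theta^2s,\theta y)$ preserves the parabola and sends the end point to $(r,1+r)$ with $r<1$. The edges of the image define $r_k$ and $z_k$. For $x_k=z_k\sum_av_k(a)>0$, Lemma~\ref{geom}(ii) shows that this polygon is optimal, with every $m_a=1$.

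It remains to perturb the parameters. The maximizer varies continuously, by compactness, uniqueness and the strict feasibility of $(1,\dots,1)$. So contacts can occur only near the original ones. Near an interior contact there is at most one contact, and it is interior. Near a corner, $y(s)-2\sqrt s$ keeps a negative derivative to the left of the vertex and a positive derivative to its right. Only the vertex can then be a contact, and it has $d_a=0$.

By linear independence, the multipliers vary continuously if a lost contact is assigned the multiplier zero. They are positive initially, so a small perturbation loses no contact and keeps the configuration regular.
\end{proof}

For three levels, the regular regimes are
\[
\begin{array}{c|ccccc}
\text{word}&\mathsf{TTT}&\mathsf{TTO}&\mathsf{TOT}&\mathsf{TOO}&\mathsf{TV}\\ \hline
\gamma&0&-1/2&-1/2&-1&-2
\end{array}
\]
The corner regime $\mathsf{TV}$ has no counterpart among the interior directions of the two-level problem.

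\section{Consistency Checks}\label{Checks}
The following comparisons with known results are analytic. We report no floating-point experiments.

\paragraph{Aggregation:}
Theorem~\ref{thm:sum} gives $P(e_k)=(1-r)[Z_k(0)-Z_{k-1}(0)]$, where $Z_0=0$. These values sum to $(1-r)r$, as the geometric law of the total queue length requires.

\paragraph{Pole term:}
For $K=2$, the word $\mathsf{TT}$ has $z=(r/r_1,1/r)$, with contacts at $r_1^2/r^2$ and $r^2$. Here $W=r/r_1$ and $\prod_i\kappa_i=(1-r)(1-r_1/r^2)^2$. Formulas \eqref{C} and \eqref{Jreg} give
\[
P(n_1,n_2)\sim(1-r)(1-r_1/r^2)\,(r_1/r)^{n_1}r^{n_2},
\]
which is the pole term in \cite{ZK}.

\paragraph{Long high-priority queue:}
Take $K=2$, $\cS=\{1\}$, $\cF=\{2\}$ and $x_1=1$. Then $z_1=1/Z_1(0)$, and there is one interior contact, with $m_a=1/\Delta_1$. We obtain
\[
P(n_1,n_2)\sim(1-r)\,Z_1(0)^{n_1}\,\frac{(r_2n_1/\Delta_1)^{n_2}}{n_2!}.
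\]
For $n_2=0$, the right-hand side is the known exact value \cite{ZKmulti}.

\paragraph{Low-priority marginal:}
Take $K=2$, $\cS=\{2\}$ and $x_2=1$, with level $1$ summed out. The single contact has $d_a=2$, $1$ or $0$ according as $r_1<r^2$, $r_1=r^2$ or $r_1>r^2$. The corresponding exponents are $0$, $-1/2$ and $-3/2$. In the last two cases, \eqref{C} gives
\[
C=\sqrt{\frac{1-r}{\pi r}}\qquad\text{and}\qquad C=\frac{(1-r)\,r_1^{1/4}\sqrt{z_2}}{2\sqrt{\pi r_2}\,(rz_2-1)},
\]
with $z_2=1+(1-\sqrt{r_1})^2/r_2$. Both constants agree with \cite{ZK}.

\section{Conclusions}
For a common service rate, the analytic programme of \cite{ZK} can be carried out for any number of priority levels. The single cut integral is replaced by a chain of contour integrals, and the finite sum by a matrix product. The leading behaviour along every ray is governed by the contacts of one polygon with a parabola. We have not treated unequal service rates, or limits in which the growing queues have different orders of magnitude.

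\appendix
\section{Joint Asymptotics}\label{App}
We prove Theorem~\ref{thm:asy}. The symbol $\lesssim$ denotes an inequality up to a constant that is independent of $N$ and of the summation and integration variables. It may depend on the exponents $p$ below.

Apply \eqref{mix} with the optimal $z$. The factor of each summed-out level sums to $1$, so
\begin{gather}
P(n)\prod_{k\in\cS}z_k^{n_k}=(1-r)B(0)\sum_j\prod_iw_i(j_i)\,\E_j\Psi,\label{start}\\
\Psi=\prod_{k\in\cS}\frac{(z_k\Lambda_k)^{n_k}e^{-z_k\Lambda_k}}{n_k!}\prod_{k\in\cF}\frac{\Lambda_k^{n_k}}{n_k!}.\notag
\end{gather}
For a contact $a$, let $t_a$ be the variable at that node. Let $j_a^\pm$ be the indices on the two adjoining segments, and put $J_a=j_a^-+j_a^+$. We use the scaled variables
\[
\tau_a=\frac{t_a-Nm_a}{\sqrt N},\qquad \xi_a^\pm=\frac{j_a^\pm}{\sqrt N}\quad\text{on tangent sides}.
\]
The indices $j_i$ with $i\in\cN$ are not scaled, and we write $j^\circ$ for their sum.

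Let $\Omega$ be the measure on $(j,(t_a)_{a\in\cA})$ given by the weights $\prod_iw_i(j_i)$ and the laws of the $t_a$ under $\E_j$. No segment adjoins two contacts, so $\Omega$ is a product measure. Its factors are one measure $\Omega_a$ on $(j_a^-,j_a^+,t_a)$ for each contact, together with the weights of the remaining segments. By Lemma~\ref{geom}(iii), $w_i(j)=\kappa_i$ for $j\ge1$ on tangent segments, and $w_i$ decays geometrically for $i\in\cN$.

\subsection{A Single Contact}
Fix $a$ and drop it from the subscripts of the variables. Let $X_t$ be the continuous-time random walk that jumps by $+1$ and by $-1$, each at rate $\sqrt a$. Its law is $\pi_t(J)=e^{-2\sqrt at}I_J(2\sqrt at)$. Given $J\ge1$, the variable $t$ therefore has density $(J/t)\pi_t(J)$.

We use two standard facts. For $p\ge1$, the moment $\E|X_t|^p$ is $O(t)$ for $t\le1$ and $O(t^{p/2})$ for $t\ge1$. The local limit theorem states that, as $t\to\infty$,
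\begin{equation}\label{llt}
\sup_J\Big|\pi_t(J)-(4\pi\sqrt a\,t)^{-1/2}e^{-J^2/(4\sqrt at)}\Big|=o(t^{-1/2}).
\end{equation}
Define
\[
Y_a=\Big(1+\frac J{\sqrt{1+t}}\Big)\prod_{\text{non-tangent sides}}(1+j^\pm).
\]

\begin{lemma}\label{bound}
For every $p\ge0$, $\displaystyle\int(1+|\tau|)^{-4}\,Y_a^p\,d\Omega_a\lesssim N^{\varepsilon_a}$.
\end{lemma}
\begin{proof}
Multiply the two weights by $(1+j^\pm)^p$ on the non-tangent sides, and sum over all pairs with $j^-+j^+=J\ge1$. The result is $O(J^{d-1})$ if $d\ge1$, and it decays geometrically in $J$ if $d=0$.

The $t$-marginal of $Y_a^p\,\Omega_a$ consists of a unit atom at $0$ and a density. For $d\ge1$, this density is
\[
\lesssim t^{-1}\,\E\Big[|X_t|^d\big(1+|X_t|/\sqrt{1+t}\big)^p\Big].
\]
For $d=0$, it is bounded for $t\le1$ by the moment estimate, and is $O(t^{-3/2})$ for $t\ge1$ by \eqref{llt}. In all cases it is $O((1+t)^{-\beta})$, where $\beta=0,\tfrac12,\tfrac32$ for $d=2,1,0$.

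Let $m>0$. The range $t\le Nm/2$ has mass $O(N)$, and $(1+|\tau|)^{-4}=O(N^{-2})$ there. The range $t>Nm/2$ contributes $O(N^{1/2-\beta})$. This proves the claim, since $\varepsilon_a=\tfrac12-\beta\ge-1$.

Let $m=0$. The integral is then $\lesssim1+\int_0^\infty(1+t/\sqrt N)^{-4}(1+t)^{-\beta}dt\lesssim N^{d/4}$.
\end{proof}

\begin{lemma}\label{vague}
Fix the indices on the non-tangent sides of $a$. In the variables $(\tau,\xi)$, the measure $N^{-\varepsilon_a}\Omega_a$ converges vaguely to $c_a\nu_a$ if $a\notin\cC$, and to $c_aJ\nu_a$ if $a\in\cC$. Here $c_a$ is the product of $w_i(j_i)$ over the non-tangent sides and $\kappa_i$ over the tangent sides.
\end{lemma}
\begin{proof}
Let $m>0$. On compact sets, $t=Nm+O(\sqrt N)$ and $dt=\sqrt N\,d\tau$. If $d\ge1$, then \eqref{llt} gives, uniformly on compact sets,
\[
(J/t)\pi_t(J)=N^{-1}\big[m^{-1}|\xi|\,g_a(|\xi|)+o(1)\big].
\]
The sum over the $d$ tangent indices is a Riemann sum of mesh $N^{-1/2}$, in which the terms with a zero index are negligible. The total power of $N$ is $(d-1)/2=\varepsilon_a$. If $d=0$, then $J$ is fixed and
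\[
(J/t)\pi_t(J)\,dt=N^{-1}\big[Jm^{-1}g_a(0)+o(1)\big]\,d\tau.
\]

Let $m=0$. If $d=0$, the law of $t$ does not depend on $N$, so $\tau\to0$. If $d\ge1$, the pairs with sum $J$ have total weight asymptotic to $c_aJ^{d-1}$ as $J\to\infty$. Each fixed $J$ contributes only $O(t^{-3/2})$ to the density of $t$. As $t\to\infty$, that density is therefore asymptotic to
\[
c_a\,t^{-1}\,\E\big[\max(X_t,0)^d\big]\sim c_a\,\frac{a^{d/4}\,t^{d/2-1}}{\Gamma(d/2)}.
\]
This gives the stated limit for the $\tau$-marginal. Finally, $Y_a\gtrsim N^{1/4}$ on any set where $\tau$ is bounded and $|\xi|$ is bounded away from zero. By Lemma~\ref{bound}, such a set has mass $o(N^{\varepsilon_a})$. The limit is thus carried by $\xi=0$.
\end{proof}

\subsection{Domination}
Write
\[
\Lambda=\sum_{a\in\cA}t_av(a)+D,\qquad \eta=\frac{\Lambda-N\bar\Lambda}{\sqrt N}=\sum_{a\in\cA}\tau_av(a)+\frac D{\sqrt N},
\]
where $D$ collects the nodes that are not contacts. At such a node $s$ we have $y(s)>2\sqrt s$. The identically distributed terms that make up its variable therefore have an exponential moment, and their mean is $(y(s)^2-4s)^{-1/2}$. Hence, for $p\ge1$,
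\begin{equation}\label{Dmom}
\E_j|D|^p\lesssim(1+|j|)^p,\qquad \E_j|D-\E_jD|^2\lesssim1+|j|.
\end{equation}
Put
\[
U=\prod_{k\in\cF,\,k<k_0}\frac{\Lambda_k^{n_k}}{n_k!},\qquad n_{\cF}=\sum_{k\in\cF}n_k,\qquad \varepsilon=\sum_a\varepsilon_a.
\]
The variable $U$ involves only nodes $s<\sigma_{k_0-1}$. By Lemma~\ref{geom}(i), these are not contacts, and they adjoin only non-tangent segments. So the law of $U$ depends only on $(j_i)_{i\in\cN}$, and $\E_jU^2\lesssim(1+j^\circ)^{2n_{\cF}}$.

Define $\Phi_N=N^{\varepsilon-\gamma}\,\E_j[\Psi\mid(t_a)_{a\in\cA}]$. Then \eqref{start} becomes
\begin{equation}\label{reduced}
N^{-\gamma}P(n)\prod_{k\in\cS}z_k^{n_k}=(1-r)B(0)\int\Phi_N\,N^{-\varepsilon}d\Omega.
\end{equation}

For an integer $l\ge1$, Stirling's formula gives
\[
\frac{\theta^le^{-\theta}}{l!}\le l^{-1/2}\exp\Big\{-l\Big(\frac\theta l-1-\log\frac\theta l\Big)\Big\}.
\]
We also have $u-1-\log u\gtrsim\min\{(u-1)^2,|u-1|\}$. Since $z_k\Lambda_k-n_k=\sqrt N\,(z_k\eta_k-\omega_k+o(1))$, each Poisson factor of $\Psi$ is $\lesssim N^{-1/2}(1+|\eta_k|)^{-p}$ for every $p$.

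Let $\eta_{\cS}$ be the restriction of $\eta$ to $\cS$. Lemma~\ref{geom}(i) gives
\[
1+|\tau|\lesssim(1+|\eta_{\cS}|)(1+|D|/\sqrt N).
\]
For the fixed levels after $k_0$ we use $\Lambda_k/N\lesssim(1+|\tau|)(1+|D|/\sqrt N)$. Combining these bounds with \eqref{Dmom} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{Phi}
\Phi_N\lesssim(1+j^\circ)^{n_{\cF}}\,(1+|\tau|)^{n_{\cF}-p}\,(1+|j|/\sqrt N)^{p+n_{\cF}}.
\end{equation}

Let $Y$ be the product of all the $Y_a$ and of the factors $1+j_i$ for segments adjoining no contact. Then $1+j^\circ\le Y$. Since $(1+t_a)/N\lesssim1+|\tau|$, we also have
\[
1+|j|/\sqrt N\lesssim Y(1+|\tau|)^{1/2}.
\]
Put $\Xi=1+|\tau|+j^\circ+\sum_a|\xi_a|$, so that $\Xi\lesssim Y(1+|\tau|)$. Taking $p$ large in \eqref{Phi}, we find an exponent $p'$ such that
\[
\Xi\,\Phi_N\lesssim Y^{p'}(1+|\tau|)^{1+(3n_{\cF}-p)/2}\lesssim Y^{p'}\prod_a(1+|\tau_a|)^{-4}.
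\]
The last expression factorizes in the same way as $\Omega$. Lemma~\ref{bound} and the geometric decay of the remaining weights give
\begin{equation}\label{tight}
\int\Xi\,\Phi_N\,N^{-\varepsilon}d\Omega\lesssim1.
\end{equation}
The region $\Xi>R$ therefore contributes $O(1/R)$ to \eqref{reduced}, uniformly in $N$.

\subsection{Passage to the Limit}
The set $\Xi\le R$ is compact in the scaled variables, and $|j|=O(\sqrt N)$ on it. By \eqref{Dmom}, $(D-\E_jD)/\sqrt N\to0$ in mean square, uniformly on this set.

Consider a tangent segment with contact $a$ and other end $s$. There $y(s)=\sqrt a+s/\sqrt a$, so $(y(s)^2-4s)^{-1/2}=\sqrt a/|s-a|$. Moreover,
\[
v(s)=v(a)+(a-s)e_{k_-(a)}\quad(s<a),\qquad v(s)=v(a)-(s-a)e_{k_+(a)}\quad(s>a).
\]
The index $j_0$ and the non-tangent segments contribute $O(1)$ to $\E_jD$. It follows that $\eta-\eta^*\to0$ in mean square, uniformly on $\Xi\le R$, where
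\[
\eta^*=\sum_a\Big[\big(\tau_a+l_a(\xi_a)\big)v(a)+\sqrt a\,\big(\xi_a^-e_{k_-(a)}-\xi_a^+e_{k_+(a)}\big)\Big]
\]
and each $l_a$ is a linear form.

The product of the Poisson factors, multiplied by $N^{|\cS|/2}$, is bounded. By Stirling's formula it converges to $\cG(\eta)$, locally uniformly in $\eta$. Also $\Lambda/N\to\bar\Lambda$, and \eqref{Dmom} supplies uniform integrability of the remaining factors. Therefore, uniformly on $\Xi\le R$,
\[
\Phi_N\longrightarrow\cG(\eta^*)\;\E_jU\prod_{k\in\cF,\,k>k_0}\frac{\bar\Lambda_k^{n_k}}{n_k!}.
\]

Insert into \eqref{reduced} a continuous cutoff that equals $1$ on $\Xi\le R$ and $0$ on $\Xi\ge R+1$. Lemma~\ref{vague} gives the limit as $N\to\infty$. By \eqref{tight} we may then let $R\to\infty$, and the resulting limit is finite.

The shifts $l_a(\xi_a)$ can be removed. If $m_a>0$, then $\nu_a$ is invariant under translations of $\tau_a$. If $m_a=0$, then $\xi_a=0$ under $\nu_a$. The integral over $(\tau,\xi)$ is thus $\cJ$. The tangent segments contribute $\prod_{i\notin\cN}\kappa_i$, and the remaining sum is
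\begin{equation}\label{Wsum}
B(0)\sum_{(j_i)_{i\in\cN}}\;\prod_{i\in\cN}w_i(j_i)\prod_{a\in\cC}J_a\;\E_jU.
\end{equation}

To evaluate it, note that $U$ is a Taylor coefficient of $\exp(\sum_kz_k'\Lambda_k)$, where $k$ runs over the fixed levels before $k_0$. By \eqref{bessel}, the expectation of this exponential replaces $z_k=0$ by $z_k'$ in $B(0)$ and in the $q_i$. For small $z'$ we still have $q_i<1$ on $\cN$. The sums are then
\[
\sum_jw_i(j)=E_i,\qquad\sum_jj\,w_i(j)=\frac{\kappa_iq_i}{(1-q_i)^2}.
\]
Hence \eqref{Wsum} equals $W$, and the limit of \eqref{reduced} is the constant \eqref{C}.

Finally, $\Lambda_k\ge r_kt_0>0$ almost surely, so $W>0$ by \eqref{Wsum}. Also $\cJ>0$, because $\cG$ is positive and no $\nu_a$ is the zero measure. The remaining factors of $C$ are positive by Lemma~\ref{geom}(ii). This proves Theorem~\ref{thm:asy}.\qed

\end{document}
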